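# An Approximation Scheme for Ordered Colored Bin Packing under Any Finite-State Sequencing Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restricted offline version of the Colored Bin Packing Problem, each bin must receive its items in the order of the input list, and neighbors in a bin must have different colors. The best published guarantees that we know for this version come from online algorithms, with ratio $3$ for two colors and $3.5$ in general. We give a deterministic asymptotic polynomial-time approximation scheme for a much larger class of problems. Besides a color from an arbitrarily large set, each item carries a label from a fixed alphabet. The labels in a bin must obey any fixed rule that a finite automaton can check and that is inherited by consecutive items. This covers forbidden transitions, minimum separations, and limits on repetitions. The scheme rounds an arc flow model in which loads are tracked by probabilistic counters. We also show that, unless P = NP, the scheme cannot be made fully polynomial and neither hypothesis on the rule can be dropped.

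## 1 Introduction

The *Bin Packing Problem* (BPP) asks for a partition of a list of items into as few bins of a given capacity as possible. In the *Colored Bin Packing Problem* (CBPP), items also have colors, and neighbors in a bin must be colored differently. A standard application is broadcasting, where bins are time slots and colors are kinds of content.

The CBPP has two offline versions. In the *unrestricted* one, each bin may be rearranged, and the color constraint reduces to counting. In the *restricted* one, each bin must be a subsequence of the input list. This is the version against which online algorithms are measured.

Borges, Schouery and Miyazawa (2023) place the CBPP in a wider family of problems with constraints on how items may share a bin. Indeed, alternation is only the simplest sequencing rule. A broadcaster may also forbid some genres from following others, keep two programs of one genre several positions apart, or allow at most two commercials in a row. This paper treats all such rules at once, in the restricted version.

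The usual approach to the BPP meets three obstacles here. Small items cannot be set aside and inserted greedily, since they separate other items. Large items cannot be exchanged for similar ones, since these may occur elsewhere in the list. Finally, a bin may hold arbitrarily many items, so losing a small fraction of the items may cost far more than the optimum.

### 1.1 Previous Works

Balogh et al. (2013, 2015a) introduced the two-color problem and gave a $3$-competitive online algorithm. Dósa and Epstein (2014) obtained ratio $4$ for arbitrarily many colors, and Böhm et al. (2018) improved it to $3.5$. The latter also determined the restricted optimum when all lengths are zero. No deterministic online algorithm has ratio below $2$ for two colors, or below $2.5$ in general. We know of no published offline algorithm for the restricted version that improves on the ratios $3$ and $3.5$.

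For the unrestricted version with two colors, Balogh et al. (2015b) gave an asymptotic polynomial-time approximation scheme (APTAS) and a fully polynomial one. For any number of colors, Borges et al. (2023) gave arc flow and set-partition models. Boyer and Salazar-Aguilar (2027) developed a branch-and-price algorithm, and Ciccarelli and Furini (2026) gave approximation schemes for the associated knapsack problem.

### 1.2 Related Works

A prescribed order can destroy approximability. Chrobak, Sgall and Woeginger (2011) proved a lower bound of $5/4$ for packing a list offline with two open bins. In contrast, ordered open end bin packing has an APTAS (Balogh, Epstein and Levin, 2020). Already for the BPP, every constant additive error is NP-hard to achieve (OpenAI, 2026).

Our model builds on the arc flow formulation of Valério de Carvalho (1999), its colored versions by Borges et al. (2023), and the layered networks used for regular constraints (Pesant, 2004; Côté, Gendron and Rousseau, 2007). Its counters are in the spirit of Morris (1978), and its local consistency constraints follow Sherali and Adams (1990). We use linear grouping (Fernandez de la Vega and Lueker, 1981) twice. Our rounding of assignments combines the bit-by-bit method of Lovász, Spencer and Vesztergombi (1986) with the classical argument for balancing two orders (see Knuth, 1995).

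### 1.3 Our Contributions

We prove that the restricted CBPP has an APTAS for any number of colors, even under an arbitrary additional finite-state rule. Section 2 states the result and gives some tools. Section 3 splits each bin into a *skeleton* with boundedly many items and a *filler* whose length is only needed approximately. Section 4 presents a linear model for such packings, and Section 5 rounds it. Section 6 shows the limits of the result, and that the plain set-partition bound is too weak to prove it. Section 7 has our final remarks.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

**Rules.** A *rule* is a directed multigraph $\mathcal A$ on $g$ *states* whose arcs carry labels from a finite alphabet $\Sigma$, with every label on some arc. A word is *allowed* if it can be read along a walk, with any first and last state. Rules describe exactly the regular languages that contain every letter and are closed under taking consecutive subwords.

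**The problem CBPP($\mathcal A$).** An instance has an integer capacity $L\ge1$ and items $1,\dots,n$. Item $u$ has an integer length $0\le l_u\le L$, a color $c_u\in[Q]$, and a label in $\Sigma$. We may assume $Q\le n$. A *chain* is an increasing sequence of items in which neighbors have different colors and the labels form an allowed word. A *pattern* is a chain of total length at most $L$. We seek a partition of the items into the smallest number, OPT, of patterns.

A *run* of a chain is a set of consecutive items of that chain, and is itself a chain. With one state and one loop we obtain the restricted CBPP. Giving all items distinct colors leaves only the rule.

For example, take states $0,1,2$, arcs $0\to1\to2$ labeled *commercial*, and an arc labeled *show* from each state to $0$. This rule forbids three commercials in a row. Colors can then keep items of the same advertiser or genre from being adjacent.

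**Theorem 1.** *For every rule $\mathcal A$ and every $\varepsilon>0$, there are a constant $C$ and a deterministic polynomial-time algorithm that packs every instance of CBPP($\mathcal A$) into at most $(1+\varepsilon)\mathrm{OPT}+C$ bins. Neither $C$ nor the degree of the polynomial depends on $Q$.*

The proof ends in Section 5. We begin with four lemmas. The first is the Next Fit step of Balogh et al. (2013).

**Lemma 1.** *Any $h$ chains of total length $\ell$ can be cut into at most $h+2\ell/L$ patterns.*

*Proof.* Cut each chain greedily. Two successive parts have total length greater than $L$. ∎

**Lemma 2.** *Let disjoint chains be given, together with disjoint runs of them. Suppose that the runs form groups of at most $h$ runs each, and that all items of a group precede all items of the next. Then we can delete all but at most $3g$ items of each run so that the chains remain chains and the deleted items form at most $2gh$ chains.*

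*Proof.* Treat the runs one at a time, and fix a walk for the current chain. A *gap* is a position before, between, or after the items of the run. Gap $i$ has a state $s_i$ and colors $e_i\ne f_i$ on its left and right. We use new colors at the ends of the chain.

Call gaps $i,j$ *compatible* if $s_i=s_j$, $e_i\ne f_j$ and $e_j\ne f_i$. The items between compatible gaps can be deleted. If there are any, they form a *loop*: a chain read along a closed walk at $s_i$, whose first and last colors differ.

Any four gaps with the same state include a compatible pair. This is clear if two of them have the same right color. Otherwise each $e_i$ equals at most one right color, so at most four of the six pairs are incompatible.

Start at the first gap, delete up to the last gap compatible with it, keep the next item, and start again after that item. The starting gaps are pairwise incompatible, so at most $3g$ items are kept.

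Number the runs within each group. For a fixed number and a fixed state, the deleted loops follow one another in the list. We append them to two chains whose last colors stay distinct, giving the empty chains two new colors initially. Consider a loop with first color $f$ and last color $e$. If one chain ends in $e$, append the loop to it. Otherwise append it to a chain that does not end in $f$. ∎

**Lemma 3.** *Let $\alpha,\beta$ be nonnegative weights on an ordered set that is cut into consecutive cells $X$, each with $\alpha(X)\le M$. Then every interval $J$ satisfies*
$$|\alpha(J)-\beta(J)|\le 2M+\sum_X|\alpha(X)-\beta(X)|.$$

*Proof.* At most two cells $X$ meet $J$ partially, and each contributes at most $\max\{\alpha(X),\beta(X)\}$. ∎

We use the theorem of Hobby and Rice (1965). Given $d$ integrable functions on an interval, the interval can be cut in at most $d$ points so that, with alternating signs on the parts, all $d$ signed integrals vanish.

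**Lemma 4.** *Fix $P$ and $d$. Let $x_{uo}\ge0$, with $\sum_o x_{uo}=1$, be a rational assignment of items to $P$ options. Let two linear orders of the items be given, together with $d$ linear forms in $x$ with coefficients in $[0,1]$. In polynomial time we can round $x$ to an integral assignment within its support, changing by at most $P^2(8d+3)$ each form and each sum $\sum_{u\in J}x_{uo}$ over an interval $J$ of either order.*

*Proof.* First round to multiples of $2^{-k}$, where $2^k\ge n$, preserving zeros and row sums. This changes each quantity by at most $P$. We now reduce $k$ by one at a time.

Each item has an even number of entries that are odd multiples of $2^{-k}$. Pair these entries. For two options $o,o'$, let $X$ be the set of items for which they are paired. We choose signs $\chi(u)=\pm1$ on $X$, add $\chi(u)2^{-k}$ to $x_{uo}$, and subtract it from $x_{uo'}$.

In each order, match the first item of $X$ with the second, the third with the fourth, and so on. The two matchings form paths and even cycles. List these one after another, and give the items alternating signs along the list.

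View the signed effect of the items on each form as a step function on this list. Apply the Hobby–Rice theorem, move the cuts to item boundaries, and reverse the signs on every other part. Each form then changes by at most $2d\cdot2^{-k}$. Suitable cuts can be found by enumeration.

At most $2d$ matching edges now join equal signs. Hence every prefix of either order has sign sum at most $4d+1$ in absolute value, and every interval at most $8d+2$. Summing over all pairs of options and all $k\ge1$ proves the bound. ∎

## 3 Structured Packings

Assume $\varepsilon\le1$. Choose $\eta\le\varepsilon/(174g)$ with $1/\eta$ an integer, and put
$$K=\frac{2(3g+4)}{\eta},\qquad W=\frac{2K}{\eta},\qquad H=2K(6g+1),\qquad \Delta=\frac{W(W+H)}{\eta}.$$
Constants hidden in $O(\cdot)$ depend only on $\mathcal A$ and $\eta$. Later we choose a large integer $\rho$, and then a constant $N_0$ that is large in terms of $\rho$. Throughout, $N\ge N_0$ is an integer.

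Multiply all lengths by $4$ and replace $L$ by $4L+3$. The patterns do not change, and each now has at least $3$ units of free space.

We divide the list into $W$ consecutive, possibly empty, *windows*. A *shading* maps colors to *shades* in $[2\Delta]$. We take it from the universal family of Carter and Wegman (1979), which has polynomial size. A random member gives two distinct colors the same shade with probability at most $1/(2\Delta)$.

A *port* is a pair consisting of a state and either a shade or $0$. A *segment* from port $(s,\sigma)$ to port $(s',\sigma')$ is a chain read along a walk from $s$ to $s'$, whose first shade differs from $\sigma$ and whose last shade is $\sigma'$. The empty chain is a segment from each port to itself. Segments that follow one another in the list can be concatenated at a common port.

A *type* $\tau$ specifies a set of *busy* windows, ports $p_0,\dots,p_W$, an integer $0\le\kappa\le W$, and a *scale* $\theta$. It is of one of two kinds:

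- *regular*: $\theta$ is a power of two and $(\kappa+2)\theta\le L$;
- *spare*: no window is busy, $\kappa=1$ and $\theta=L$.

A *skeleton* of type $\tau$ consists of a segment from $p_{w-1}$ to $p_w$ in each busy window $w$. These segments are given as concatenations of one-item segments, with the intermediate ports specified. A skeleton has at most $H$ items. If $\tau$ is regular, its length is at most $L-(\kappa+2)\theta$.

A *filler* of type $\tau$ consists of a segment from $p_{w-1}$ to $p_w$ in each of the other windows, and has length at most $\kappa\theta$. Any skeleton and any filler of the same type together form a chain.

A *layout* consists of the windows, a shading, and a list of $O(1)$ types with multiplicities $N_\tau$. The bound on the number of types is the one obtained in the next proof. Regular multiplicities must sum to at most $N$, and spare ones to at most $23g\eta N$. In particular, $\sum_\tau N_\tau\le2N$. There are polynomially many layouts.

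**Lemma 5.** *If $N\ge\mathrm{OPT}$, then for some layout the items can be partitioned into $N_\tau$ skeletons and $N_\tau$ fillers of each type $\tau$.*

*Proof.* Start with a packing into $N$ bins, which we call regular. Items removed from them will go into spare bins.

*Step 1: free space.* The scale of a bin $B$ is the largest $\theta\in\{1,2,4,\dots\}$ such that $\sum_{u\in B}\min(l_u,\theta)\ge K\theta$. If there is none, let $\theta=1$. In both cases,
$$\sum_{u\in B}\min(l_u,\theta)<2K\theta. \tag{1}$$

In the first case, cut off $2/\eta$ successive runs, in each of which the values $\min(l_u,\theta)$ sum to between $(3g+3)\theta$ and $(3g+4)\theta$. At least $1/\eta$ of them have length at most $\eta L$. Number $1/\eta$ such runs in list order.

We select one run per bin by a moving-knife argument (Dubins and Spanier, 1961). For $j=1,\dots,1/\eta$, take the $\lceil\eta N\rceil$ remaining bins whose $j$-th runs end first, or all remaining bins if there are fewer. Let those runs form group $j$. The groups satisfy the hypothesis of Lemma 2, which we apply.

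Every regular bin now has free space at least $3\theta$. By Lemma 1, the deleted items fit into $(4g+2)\eta N$ spare bins.

*Step 2: windows.* Call an item *special* if its bin is regular, has scale $\theta\le\eta L/K$, and $l_u>\theta$. By (1), a bin has fewer than $2K$ special items. Choose the $W$ windows so that each contains at most $\lceil\eta N\rceil$ special items. A bin is busy in the windows where it has one.

In each window, take the maximal runs of nonspecial items of the busy bins. There are at most $2\lceil\eta N\rceil$ of them. Apply Lemma 2 with one group per window. By (1), each bin loses length at most $2K\theta\le2\eta L$, so the deleted items fit into $(8g+4)\eta N$ spare bins.

A regular bin now has at most $2K+4K\cdot3g=H$ items in its busy windows. These form its skeleton. The other items form its filler, of some length $f$. Put $\kappa=\lceil f/\theta\rceil$. If $\theta\le\eta L/K$, then $\kappa\le2K$ by (1). Otherwise $\kappa\le K/\eta$. Hence $\kappa\le W$, and the free space from Step 1 shows that the skeleton has length at most $L-(\kappa+2)\theta$.

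*Step 3: shades.* In each bin, regular or spare, consider the pairs of neighbors that lie in different windows or are both in the skeleton. There are at most $W+H$ such pairs per bin, and at most $2N$ bins. Thus, for some shading, at most $\eta N/W$ bins contain such a pair with equal shades. Cut these bins at the window boundaries, obtaining at most $\eta N$ spare bins that each lie in one window.

Fix a walk for every bin. Let $p_w$ consist of its state after the first $w$ windows and the shade of its last item so far, or $0$ if there is none. The bin splits into segments at these ports, and its skeleton splits into one-item segments.

*Step 4: scales.* The *shape* of a regular bin consists of its busy windows, its ports and $\kappa$. Let $T=O(1)$ be the number of possible shapes. For each shape, sort the bins by nonincreasing scale. Split them into groups of $\lceil\eta N/(WT)\rceil$ bins, the last of which may be smaller.

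Pair the fillers of each group after the first with skeletons of the preceding group. Give these pairs the smallest scale of that preceding group. The length bounds for both skeletons and fillers hold with this scale. We obtain at most $WT/\eta$ regular types.

For each shape, at most one group's worth of fillers and of skeletons is unpaired. Cutting them at the window boundaries gives at most $4\eta N$ spare bins.

Each spare bin is a filler of one of at most $T$ spare types, whose skeletons are empty. The number of spare bins is at most $(12g+11)\eta N\le23g\eta N$. ∎

## 4 An Arc Flow Model with Counters

Fix a layout. We measure a filler of type $\tau$ in units of $\theta/\Delta$, rounding each length up or down at random and without bias. The rounded lengths are added to a counter with values $0,\dots,(\kappa+1)\Delta$. Thus the network needs only $O(1)$ nodes, however small the items are.

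A *node* is a tuple $v=(\tau,w,p,t)$, where $w$ is not busy for $\tau$, $p$ is a port, and $t$ is a counter value. A *move* is a triple $\pi=(v,p',k)$, where $p'$ is a port and $0\le k\le\kappa\Delta$ is an integer. It is available to item $u$ if:

- $u$ lies in window $w$, and its shade is that of $p'$;
- the label of $u$ is on an arc from the state of $p$ to that of $p'$;
- $l_u\le\kappa\theta$ and $k=\lfloor l_u\Delta/\theta\rfloor$.

We then write $\omega_{u\pi}=l_u\Delta/\theta-k$, and we put $\omega_{u\pi}=0$ for unavailable moves.

An *option* is a pair $o=(\pi,b)$ with $b\in\{0,1\}$. It leaves $v$ and enters $(\tau,w,p',t+k+b)$. If this exceeds the range of the counter, the option *overflows* and enters $(\tau,w,p',0)$ instead. There are $O(1)$ options.

The model has the following nonnegative variables:

- $z_C$ for each skeleton $C$, with $y_u=\sum_{C\ni u}z_C$;
- $x_{uo}$ for each item and option, fixed to zero if the move is unavailable;
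- $m_{\tau wt}$, the number of fillers of type $\tau$ with counter $t$ after window $w$.

We set $m_{\tau00}=N_\tau$ and $m_{\tau0t}=0$ for $t>0$. For busy $w$ we set $m_{\tau wt}=m_{\tau,w-1,t}$.

For $v=(\tau,w,p,t)$, let $\mathrm{start}_v$ be $m_{\tau,w-1,t}$ if $p=p_{w-1}$, and zero otherwise. Let $\mathrm{end}_v$ be $m_{\tau wt}$ if $p=p_w$, and zero otherwise. For a set $X$ of items, $\mathrm{in}_v(X)$ and $\mathrm{out}_v(X)$ are the sums of $x_{uo}$ over $u\in X$ and the options entering and leaving $v$, respectively. Let $X_v$ be the set of items in $X$ whose shade is that of $p$.

For $0\le i\le j\le n$ and a color $q$, define
$$X^{ijq}=\{u: u\le i\}\cup\{u: u\le j,\ c_u=q\},\qquad Y^{ijq}=\{u: u<i\}\cup\{u: u<j,\ c_u\ne q\}.$$
The constraints, for all values of their indices, are
$$\sum_{C\text{ of type }\tau}z_C=N_\tau,\qquad y_u+\sum_o x_{uo}=1, \tag{2}$$
$$x_{u,(\pi,1)}=\omega_{u\pi}\big(x_{u,(\pi,0)}+x_{u,(\pi,1)}\big), \tag{3}$$
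$$\mathrm{start}_v+\mathrm{in}_v([n])-\mathrm{out}_v([n])=\mathrm{end}_v, \tag{4}$$
$$\mathrm{out}_v(X^{ijq})\le \mathrm{in}_v(Y^{ijq})+\mathrm{start}_v,\qquad \mathrm{out}_v(X^{ijq}_v)\le \mathrm{in}_v(Y^{ijq}), \tag{5}$$
$$\sum_{u,\pi}x_{u,(\pi,1)}\le2W\Delta N,\qquad \sum_u\ \sum_{o\text{ overflows}}x_{uo}\le\frac{2WN}{\Delta}. \tag{6}$$

Constraints (2) cover the items, (3) make the rounding unbiased, and (4) conserve flow. Constraints (5) are an ordered counterpart of the color-alternating inequalities of Borges et al. (2023). Constraints (6) limit upward roundings and overflows.

We also require *local consistency*. For every set $F$ of at most $2\rho^{3\rho}$ items, the model has a probability distribution $\mu_F$ on families of pairwise disjoint skeletons that all meet $F$, such that
$$\Pr_{\mathcal F\sim\mu_F}[C\in\mathcal F]=z_C\quad\text{for every skeleton $C$ meeting }F. \tag{7}$$
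Such a family has at most $|F|$ members, so the model is a linear program of polynomial size.

**Lemma 6.** *The model is feasible for the layout of Lemma 5.*

*Proof.* Let $z$ count the skeletons of the partition. Concentrate $\mu_F$ on the family of those that meet $F$.

Move each filler through the network, choosing $b=1$ independently with probability $\omega_{u\pi}$ for each item. Let $x$ and $m$ be the expected numbers of uses. Constraints (2)–(4) follow.

An item of $X^{ijq}$ that leaves $v$ either follows an item of $Y^{ijq}$ that entered $v$, or is first in its segment. In the second case it is counted by $\mathrm{start}_v$, and its shade differs from that of $v$. This gives (5).

For one filler, the fractional parts $\omega_{u\pi}$ sum to at most $\kappa\Delta$, which gives the first part of (6). Its total rounded length has mean and variance at most $\kappa\Delta$. Let $\xi$ be the deviation from the mean. An overflow requires $\xi>\Delta$, and then the number of overflows is at most
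$$\frac{\kappa\Delta+\xi}{(\kappa+1)\Delta}\le\frac{\xi}{\Delta}\le\frac{\xi^2}{\Delta^2}.$$
Its expectation is therefore at most $\kappa/\Delta\le W/\Delta$. There are at most $2N$ fillers. ∎

## 5 Rounding the Model

Fix any layout and any feasible solution of its model, and put $E=N/\sqrt\rho$. We use two orders of the items: the list order, and the *color order*, which sorts by color and then by position. A vector $x'$ is *close* to $x$ if
$$\Big|\sum_{u\in J}(x'_{uo}-x_{uo})\Big|=O(E)$$
for every option $o$ and every interval $J$ of either order.

### 5.1 Rounding the Skeletons

We cut skeletons into short pieces, and exchange pieces within much longer intervals. The two lengths are chosen so that such exchanges rarely disturb the order.

**Lemma 7.** *In polynomial time we can find:*

1. *a set of free items and a fractional assignment $x'$ of them to options, which satisfies (3) and, extended by zeros, is close to $x$;*
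2. *disjoint skeletons, at most $N_\tau$ of type $\tau$ and at least $\sum_\tau N_\tau-O(E)$ in total, which contain no free item and all but $O(E)$ of the other items.*

*Proof.* Call $y_u$ the mass of item $u$. The total mass is at most $HN$.

*Blocks.* Two items belong to the same *level-$j$ block* if they lie in the same window and have the same value of $\lfloor(y_1+\dots+y_u)/\rho^{3j}\rfloor$. These partitions are nested. Thus, for two successive items of a skeleton, there is at most one $j$ such that they share a level-$(j+1)$ block but not a level-$j$ block. Call the skeleton *tangled* at such a $j$.

Choose $j\in\{0,\dots,\rho-1\}$ at which the tangled skeletons have total $z$-value at most $HN/\rho$. Put $\lambda=\rho^{3j}$ and $M=\rho^2\lambda$. We call the level-$j$ blocks *blocks*, and the level-$(j+1)$ blocks *superblocks*. A block has mass at most $2\lambda$, and there are $O(N/(\rho M))$ superblocks.

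A *piece* is a pair $(C,I)$, where $I$ is a block meeting the skeleton $C$. It has mass $z_C$ and represents the segment $C\cap I$. Its *class* consists of its superblock, its two end ports, and its number of items. An untangled skeleton has at most one piece in each superblock. It therefore remains a skeleton if its pieces are replaced by pieces of the same classes and no greater lengths.

*A random experiment.* Make the following choices independently.

- For each type $\tau$, draw $N_\tau$ skeletons, each equal to $C$ with probability $z_C/N_\tau$. Their pieces are called *slots*.
- For each block $I$, let $F_I=\{u\in I:y_u\ge1/\rho\}$, so that $|F_I|\le2\rho\lambda$. Draw $\mathcal F$ from $\mu_{F_I}$ and *select* $(C,I)$ for every $C\in\mathcal F$.
- Select each piece $(C,I)$ with $C\cap F_I=\emptyset$ with probability $z_C$.

Each piece is selected with probability equal to its mass, and appears as a slot that many times in expectation. Let $U_u$ count the selected pieces containing $u$. Its mean is $y_u$.

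A *collision* is an item together with two selected pieces containing it. Items of $F_I$ have no collisions. Any other item has at most $y_u^2\le y_u/\rho$ in expectation, since two pieces from $\mathcal F$ never intersect and all other pairs are independent. Hence the expected number of collisions is $O(N/\rho)$.

*Counts.* Sort the pieces of each class by nondecreasing length. Cut the list into cells of mass between $M$ and $M+1$, allowing the last cell to be lighter. Cut the items in the same way in each of the two orders. There are $O(N/M)$ cells in all.

Put $\varphi_{uo}=x_{uo}/(1-y_u)$, with $\varphi_{uo}=0$ if $y_u=1$. Let $Z$ be the vector with the following coordinates:

- for each cell of pieces, its number of selected pieces and its number of slots;
- for each cell $X$ of items and each option $o$, the sum $\sum_{u\in X}\varphi_{uo}U_u$.

A selected piece or a drawn skeleton contributes a vector of norm $O(1)$. The family drawn for a block satisfies $\mathbb E|\mathcal F|^2\le2\rho\lambda\,\mathbb E|\mathcal F|$. By independence,
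$$\mathbb E\|Z-\mathbb EZ\|_2^2=O(\rho\lambda N).$$
Consequently,
$$\frac{\|Z-\mathbb EZ\|_2^2}{\rho\lambda N}+\frac{\rho}{N}\big(\#\text{collisions}+\#\text{tangled skeletons drawn}\big)$$
has expectation $O(1)$. Each term of its expansion depends on at most two of the independent choices, and each choice has polynomial support. The method of conditional expectations therefore finds an outcome of value $O(1)$. By the Cauchy–Schwarz inequality, this outcome satisfies
$$\|Z-\mathbb EZ\|_1=O\Big(\sqrt{(N/M)\,\rho\lambda N}\Big)=O(E).$$

*Filling the slots.* Fix a class, and let $e$ be the total absolute deviation of its counts. A selected piece fits any slot in a later cell. For every $i$, the selected pieces in cells $i,i+1,\dots$ outnumber the slots in cells $i+1,i+2,\dots$ by at most $M+1+e$. By Hall's theorem, some matching misses at most $M+1+2e$ pieces and at most that many slots. Over all classes this is $O(E)$.

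Keep each drawn skeleton that is untangled and has all its slots matched to pieces without collisions, and substitute those pieces. Declare $u$ free if $U_u=0$. This proves the second assertion.

An item with $y_u=1$ is never free, by (7). For free $u$, put $x'_{uo}=\varphi_{uo}$. Then (3) holds, and for every item
$$x_{uo}-x'_{uo}=\varphi_{uo}\big(\min(U_u,1)-y_u\big).$$
Lemma 3, the bound on $Z$, and the bound on collisions show that $x'$ is close to $x$. ∎

### 5.2 Planning the Fillers

For each move $\pi$ and each order, cut the free items into *$\pi$-cells*. In each of them the values $x'_{u,(\pi,1)}$ sum to between $N/\rho$ and $N/\rho+1$, except that the last may be lighter. By (6) and closeness, there are $O(\rho)$ such cells in total.

Apply Lemma 4 to $x'$, with one form for each $\pi$-cell $X$:
$$\sum_{u\in X}\omega_{u\pi}\big(x_{u,(\pi,0)}+x_{u,(\pi,1)}\big). \tag{8}$$
We call the resulting integral assignment $\hat x$ the *plan*. The error in Lemma 4 is a constant, so for large $N_0$ the plan is close to $x$, and the sum of the changes in all forms (8) is at most $E$.

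Give each node $v$ a supply of $\lfloor\mathrm{start}_v\rfloor$ *starts*. Suppose that item $u$ leaves $v$ in the plan. A possible *parent* of $u$ is an earlier item of another color that enters $v$ in the plan. A start at $v$ is also a possible parent if the shade of $u$ differs from that of $v$.

**Lemma 8.** *At each node, all but $O(E)$ of the leaving items can be given distinct parents.*

*Proof.* Let $D$ be a nonempty set of items leaving $v$. Let $j$ be its last item and $q=c_j$. Let $i$ be its last item of another color, or $0$ if there is none. Then $D\subseteq X^{ijq}$, and the items that are possible parents of members of $D$ are exactly those of $Y^{ijq}$ that enter $v$. The starts are possible parents too, unless $D\subseteq X^{ijq}_v$.

Each of $X^{ijq}$ and $Y^{ijq}$ is a prefix of the list with one interval of the color order added or removed. Also, an option determines the shade of its item. By closeness, the plan therefore satisfies (5) up to $O(E)$. So $D$ has at least $|D|-O(E)$ possible parents, and the deficiency form of Hall's theorem applies. ∎

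We compute these parents by bipartite matching.

### 5.3 Executing the Plan

The paths in the plan may have counters that badly underestimate their lengths. We therefore keep each item's planned move, but choose its bit $b$ again, after deciding which filler receives it.

We process the free items in list order. A filler under construction is called a *token*. Initially there are $N_\tau$ empty tokens of type $\tau$, with counter $0$. Tokens rest during their busy windows. At the beginning of any other window $w$, there will be exactly $\lfloor m_{\tau,w-1,t}\rfloor$ tokens with counter $t$. They serve as the starts at $(\tau,w,p_{w-1},t)$. A token ceases to be a start when it receives an item in that window.

Let item $u$ have a planned move $\pi$ that leaves $v$. Choose its token as follows.

1. If its parent is a start, take that start.
2. If its parent has color $q$, consider the tokens at $v$ that are not starts. Take one with last color $q$ if possible, and otherwise one whose last color differs from $c_u$. If there is none, create a token at $v$ and call this a *failure*.
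3. If it has no parent, create a token at $v$.

Append $u$ to the token, choose $b_u\in\{0,1\}$ as described below, and move the token along $(\pi,b_u)$. At the end of the window, discard or create tokens so that each node $v$ holds exactly $\lfloor\mathrm{end}_v\rfloor$ of them.

Write $\omega_u=\omega_{u\pi}$. The *drift* $\xi$ of a token is the sum of $\omega_u-b_u$ over its items. The drift of a $\pi$-cell is the same sum over its processed items with move $\pi$. Let $\Psi$ be the sum of the squared drifts of all tokens, including discarded ones, and all $\pi$-cells for all $\pi$. We choose $b_u$ to minimize $\Psi$.

**Lemma 9.** *At the end, $\Psi\le9W\Delta N$. There are at most $2WN/\Delta+O(E)$ overflows, and $O(E)$ tokens are created or discarded after the beginning.*

*Proof.* Choosing $b_u=1$ with probability $\omega_u$ would change three drifts by an amount of mean zero. It would increase $\Psi$ by $3\omega_u(1-\omega_u)$ in expectation, and our choice is at least as good. By (3), (6) and the preservation of (8),
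$$\Psi\le3\sum_u\omega_u\le6W\Delta N+O(E)\le9W\Delta N$$
for large $\rho$.

The absolute drifts of the cells thus sum to $O(\sqrt{\rho N})=O(E)$. Lemma 3, applied to the $\pi$-cells, compares the items that actually use $(\pi,1)$ with $x'$. Their counts agree up to $O(E)$ on every interval of either order. The moves are as planned, so the same holds for $(\pi,0)$. Hence the executed assignment is close to $x$, and (6) bounds the overflows.

Fix a node $v$. Both the plan and the execution are close to $x$. Their numbers of arrivals at $v$ therefore differ by at most some $E'=O(E)$ on every interval of the list, both in total and for any single color.

At any moment, let $A_q$ count the tokens at $v$ that are not starts and have last color $q$. Let $P_q\ge0$ count the planned arrivals of color $q$ so far that have not yet served as parents. Initially both are zero.

A departure increases $A_q-P_q$ only if its parent has color $q$ and $A_q=0$. Immediately afterward, $A_q-P_q\le0$. Between such moments the difference grows only through arrivals, so always
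$$A_q-P_q\le E'.$$

On the other hand, $\sum_q(A_q-P_q)$ equals the number of failures so far, plus the difference between actual and planned arrivals. At a failure for item $u$, we have $A_q=0$ for all $q\ne c_u$. Just after that departure the sum is thus at most $E'$. Hence there are at most $2E'$ failures at $v$.

By Lemma 8, only $O(E)$ further tokens are created at $v$ during its window. By (4), it ends with $\mathrm{end}_v\pm O(E)$ tokens, so the final adjustment is also $O(E)$. There are $O(1)$ nodes. ∎

We can now finish the proof.

*Proof of Theorem 1.* Call a token *good* if it was present at the beginning, was never discarded, never overflowed, and has final drift $\xi\le\Delta$. In each window that is not busy, its items form a segment from $p_{w-1}$ to $p_w$. Its length is at most
$$\big((\kappa+1)\Delta+\xi\big)\frac{\theta}{\Delta}\le(\kappa+2)\theta.$$

Pair as many good tokens as possible with skeletons of the same type from Lemma 7. A regular pair is a pattern. A spare pair is a chain of length at most $3L$, and Lemma 1 cuts it into at most $7$ patterns. The pairs thus use at most $N+161g\eta N$ bins.

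Recall that $W/\Delta=\eta/(W+H)$. Lemma 9 gives
$$\sum_{\text{tokens}}\frac{\xi^2}{\Delta^2}\le\frac{9\eta N}{W+H},\qquad \#\text{overflows}\le\frac{2\eta N}{W+H}+O(E).$$
So at most $11\eta N/(W+H)+O(E)$ tokens are not good. The same bound holds for the number of unpaired tokens, and for the number of unpaired skeletons.

Each overflow erases at most $2(\kappa+1)\Delta$ counted units, and $(\kappa+1)\theta\le2L$. A token with $r$ overflows therefore has length at most $(3+4r+\xi^2/\Delta^2)L$. Cutting it at window boundaries and using Lemma 1 gives at most $W+6+8r+2\xi^2/\Delta^2$ patterns.

Pack every unpaired token in this way. Put each item of an unpaired skeleton in its own bin, and do the same with the $O(E)$ items left over in Lemma 7. Since $W+H\ge100$, these steps use at most
$$11\eta N+\frac{(66+16+18)\eta N}{W+H}+O(E)\le12\eta N+O(E)$$
bins. Choose $\rho$ so that the last term is at most $\eta N$. The total is then at most $(1+174g\eta)N\le(1+\varepsilon)N$.

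The algorithm tries every $N$ from $N_0$ to $\max\{n,N_0\}$ and every layout. It rounds each feasible model and returns the best packing. By Lemmas 5 and 6, some model with $N=\max\{\mathrm{OPT},N_0\}$ is feasible. The theorem follows with $C=2N_0$. ∎

## 6 Limits of the Result

The *set-partition bound* is the least total weight of a nonnegative combination of patterns that covers each item exactly once. In this section all items have distinct colors, so only the labels matter.

**Theorem 2.**

1. *For some fixed rule, the set-partition bound is at most $\frac56\mathrm{OPT}$ on instances with arbitrarily large optimum.*
2. *Unless P = NP, some fixed rule admits no scheme whose running time and additive term are both polynomial in $1/\varepsilon$.*
3. *Unless P = NP, there is no APTAS when the rule is part of the input.*
4. *Suppose that the allowed words only have to form a regular language that contains every letter and is closed under prefixes. For some fixed such language and every $0<\delta<1$, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}\ge n^{1-\delta}$.*

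*Proof.* (1) Allow the consecutive subwords of $abbc$, and let $L=k$. The list has $k$ rounds. Round $t$ has two $a$-items of length $k-t$, then three $b$-items of length zero, then two $c$-items of length $t$.

A pattern reading $abbc$ must lie in one round, so a packing has at most $k$ of them. Every other pattern holds at most one of the $4k$ items labeled $a$ or $c$. Hence $\mathrm{OPT}\ge3k$.

In each round, give weight $1/8$ to each of the twelve patterns reading $abbc$. Give weight $1/4$ to each singleton labeled $a$ or $c$. This covers every item exactly once, with total weight $5k/2$.

(2) Allow the consecutive subwords of $abc$. We reduce from Numerical 3-Dimensional Matching, which is NP-complete (Garey and Johnson, 1979). Given three lists $(\alpha_i),(\beta_i),(\gamma_i)$ of $m$ integers in $[0,T]$ with total sum $mT$, it asks for a partition into triples of sum $T$, each with one number from each list.

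Let $L=T+k(T+1)$. For $t=1,\dots,k$, round $t$ lists $a$-items of lengths $\alpha_i+(k-t)(T+1)$, then $b$-items of lengths $\beta_i$, then $c$-items of lengths $\gamma_i+t(T+1)$. A pattern with three items lies in one round, and its original numbers sum to at most $T$.

A positive instance thus has $\mathrm{OPT}=km$. In a negative one, a packing has at most $k(m-1)$ patterns with three items, so $\mathrm{OPT}\ge km+k/2$. Take $\varepsilon=1/(4m)$, and let $k$ exceed four times the additive term. The scheme would distinguish the two cases in polynomial time.

(3) For some $\delta>0$, it is NP-hard to distinguish 3-Dimensional Matching instances with a perfect matching of $m$ triples from those whose matchings have at most $(1-\delta)m$ triples (Petrank, 1994). List the three ground sets in order, as items of length zero with distinct labels. Allow the single letters and the consecutive subwords of the given triples. The optimum is $m$ in the first case and at least $(1+\delta/2)m$ in the second. Taking disjoint copies makes the additive term irrelevant.

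(4) Allow the empty word, the single letters, and the words of $a(b_1c_1^*\cup b_2c_2^*\cup b_3c_3^*)^*$. Take a Partition instance $s_1,\dots,s_m$ with sum $2L$ and all $s_i\le L$. The list starts with $aa$ and continues with $m$ rounds reading
$$b_1b_2\,(c_1c_2)^k\,b_3\,c_3^k.$$
The $b_3$-item of round $i$ has length $s_i$, and all other lengths are zero. A balanced partition gives a packing into two bins.

Conversely, take a packing into fewer than $k$ bins. Only bins that start with $a$ can hold several items, and there are at most two of them. In each round they must receive items labeled $c_1$, $c_2$ and $c_3$. The first two labels go to different bins, since no $b$-item lies between them. So one of the two bins must take the $b_3$-item of that round before receiving $c_3$.

Hence the two bins hold all $b_3$-items and yield a balanced partition. As $n=O(mk)$, a polynomially large $k$ satisfies $k\ge n^{1-\delta}$. ∎

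## 7 Concluding Remarks

We have shown that packing a colored list in its given order admits an APTAS under every fixed finite-state rule that is inherited by consecutive items. In particular, the restricted optimum used in the analysis of online colored bin packing can be approximated within any asymptotic ratio greater than one. The constants are very large, and the scheme is not meant for practical use.

Three questions remain open. Theorem 2 does not exclude a fully polynomial scheme for the restricted CBPP without an additional rule. Theorem 1 handles separations by more than one item only for a fixed set of labels, and it would be interesting to allow arbitrarily many. Finally, our methods are offline and do not narrow the gaps between the known online bounds.
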